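# Blind Trajectory Recovery in Cellular Networks: An Exact Deployment Criterion and Optimal Error Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**—Building a radio map without location labels requires recovering the user trajectory from the measurements. The existing guarantees are Cramér–Rao lower bounds (CRLBs) for rectilinear motion with known propagation parameters. They stay positive when the base stations (BSs) occupy a limited region. In a Poisson network observed for $T$ slots, they decay as $T^{-1}$ for the location and $T^{-3}$ for the velocity. This paper sharpens both halves of this dichotomy. For arbitrary deployments, we give a necessary and sufficient condition for exact recovery from power measurements, with unknown propagation parameters at every BS. For the same Poisson model with a finite connection radius, we show that the optimal mean squared errors (MSEs) decay as $T^{-2}$ and $T^{-4}$, and we construct a blind estimator that attains the exact minimax constants. We also find the optimal error order under Gauss–Markov mobility and gradually fading coverage.

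**Index Terms**—Radio map, trajectory recovery, blind localization, Poisson network, minimax estimation.

## I. Introduction

A radio map stores channel statistics as a function of location. Channel measurements are abundant in a cellular network, but location labels are costly. This motivates blind construction, where the labels are inferred from the measurement sequence itself.

The closest theoretical work is that of Xing and Chen [1], who studied a user moving at constant velocity. They showed that the CRLBs of the initial location and the velocity do not vanish when the BSs lie in a limited region. When the BSs form a Poisson point process (PPP) and the user connects to those within a radius $R$, the two bounds decay as $T^{-1}$ and $T^{-3}$. The subsequent work [2] obtained a similar dichotomy for angle measurements, again with a $T^{-1}$ location rate. The work [3] used such a guarantee for beam mapping.

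These results do not determine what an estimator can achieve. A vanishing lower bound does not imply a vanishing error. Moreover, the bounds in [1] treat the propagation parameters as known, although each new BS brings new unknowns. This paper therefore addresses two questions: *(i) Exactly which deployments permit blind recovery?* and *(ii) What is the smallest achievable error in a Poisson network, with or without rectilinear motion?*

Several earlier ideas enter the answers. Connectivity was used for localization through convex constraints in [4] and through centroids in [5]. The work [6] showed that binary proximity sensors of density $\kappa$ resolve a general path to order $1/(\kappa R)$, and [7] estimated linear trajectories from their transition times. Discontinuous likelihoods are classically known to allow an MSE that decays quadratically in the sample size, with posterior means being asymptotically optimal [8]. The same rate arises in consistent reconstruction [9]. The work [10] proved that the rescaled set of translations of a convex body covering a uniform sample converges to a Poisson zero cell, and our limit polytope is a space–time analogue of it. We also use the idea of consistent directions in linear regression from [11].

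Our contributions are as follows.

- We give a series criterion on the BS locations that is necessary and sufficient for exact blind recovery. The only obstruction is an approximate mirror symmetry of the deployment.
- In the Poisson model of [1], we prove that the minimax MSEs are asymptotic to $C_x/(\kappa RT)^2$ and $C_v/(\kappa RT^2)^2$, with universal constants $C_x$ and $C_v$. Both are smaller than the CRLBs of [1] by a factor of order $T$, and one blind estimator attains both.
- For Gauss–Markov mobility with any memory $\gamma\in[0,1]$, we prove that the optimal truncated MSE has order $T^{-2}+(1-\gamma)^{2/5}$. We also determine how these exponents change when coverage fades gradually.

Section II specifies the model, Section III states the main theorems, and Section IV describes the estimators for Poisson networks. Section V concludes, and the appendices contain the proofs.

## II. System Model

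The user is at $\mathbf x_t\in\mathbb R^2$ in slot $t$. The BS locations $\mathbf o_q\in\mathbb R^2$ are known, and every bounded region contains finitely many of them. As in the theorems of [1], each BS has one antenna. The symbols $c$ and $C$ denote positive constants that may change between occurrences.

### A. Propagation and Measurement Models

Let $\mathcal Q_t$ be the set of BSs that report a measurement in slot $t$. For $q\in\mathcal Q_t$, the received log-power is

$$
y_{t,q}=\beta_q+\alpha_q\ln d_{t,q}+\sigma_q\xi_{t,q},\qquad d_{t,q}^2=\|\mathbf x_t-\mathbf o_q\|^2+r_0^2, \tag{1}
$$

where the $\xi_{t,q}$ are independent standard Gaussian variables. Following a footnote in [1], we take the minimum distance $r_0>0$ to be the antenna height.

The propagation parameters $(\alpha_q,\beta_q,\sigma_q)$ may depend on the deployment but not on the trajectory. We assume only that the ratios $|\alpha_q|/\sigma_q$ lie between two positive constants. An estimator is *blind* if it does not use these parameters.

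We consider two measurement models.

*1) Full coverage:* Every BS reports in every slot, as in [1, Sec. III-B].

*2) Limited coverage:* The BSs form a PPP of density $\kappa$, independent of the trajectory. A BS at horizontal distance $r$ from the user reports with probability

$$
p(r)=p_0\,(1-r^2/R^2)^a\,\mathbb 1\{r\le R\},\qquad 0<p_0\le1,\quad a\ge0, \tag{2}
$$

independently across BSs and slots. The case $p_0=1$, $a=0$ is the model of [1, Sec. III-C], which we call the *disc model*. As in [1], expectations include the random deployment.

### B. Mobility Model

With unit slot duration, the Gauss–Markov model used in [1] is

$$
\mathbf x_t=\mathbf x_{t-1}+\mathbf v_t,\qquad 
\mathbf v_{t+1}=\gamma\mathbf v_t+(1-\gamma)\bar{\mathbf v}+\sigma_v\sqrt{1-\gamma^2}\,\boldsymbol\epsilon_{t+1}, \tag{3}
$$

where the $\boldsymbol\epsilon_t$ are independent standard Gaussian vectors. We start it from independent $\mathbf x_0\sim\mathcal N(\mathbf 0,\sigma_0^2\mathbf I)$ and $\mathbf v_1\sim\mathcal N(\bar{\mathbf v},\sigma_v^2\mathbf I)$, with $\sigma_0,\sigma_v>0$. For $\gamma=1$, the motion is rectilinear:

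$$
\mathbf x_t=\mathbf x+t\mathbf v. \tag{4}
$$

Theorems 1 and 2 concern (4) with a deterministic unknown $\boldsymbol\psi=(\mathbf x,\mathbf v)$ and $\mathbf v\ne\mathbf 0$. Theorem 3 concerns (3).

## III. Fundamental Limits

### A. The CRLB Benchmark

Let $B(\mathbf x)$ and $B(\mathbf v)$ be the CRLBs of [1], which are computed from the diagonal blocks of the Fisher information matrix. Theorems 1 and 2 of [1] show that they stay positive for finite deployments under full coverage. For the disc model, Theorems 3 and 4 of [1] give

$$
B(\mathbf x)\le\frac{(2+o(1))\,\sigma_{\max}^2}{\alpha_{\min}^2\kappa\pi\ln(R/r_0)\,T},\qquad
B(\mathbf v)\le\frac{(6+o(1))\,\sigma_{\max}^2}{\alpha_{\min}^2\kappa\pi\ln(R/r_0)\,T^3}. \tag{5}
$$

These orders cannot be improved within that calculation, since each slot contributes a bounded expected amount of information about $\mathbf x_t$.

### B. BSs Deployed Arbitrarily

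Consider full coverage and a fixed deployment. Define

$$
D_q=1+\operatorname{dist}\big(\mathbf o_q,\{s\mathbf v:s\ge0\}\big).
$$

For a line $\mathcal L$ in the plane, let

$$
S(\mathcal L,\mathbf v)=
\begin{cases}
\sum_q \operatorname{dist}^2(\mathbf o_q,\mathcal L)/D_q^3, & \mathcal L\text{ parallel to }\mathbf v,\\[1mm]
\sum_q \operatorname{dist}^2(\mathbf o_q,\mathcal L)/(1+\|\mathbf o_q\|), & \text{otherwise.}
\end{cases} \tag{6}
$$

**Theorem 1.** *Consider estimation from the entire record $\{y_{t,q}:t\ge1\}$.*

*(i) There is a blind estimator, constructed from the deployment alone, that equals $(\mathbf x,\mathbf v)$ with probability one whenever $S(\mathcal L,\mathbf v)=\infty$ for every line $\mathcal L$.*

*(ii) Suppose that $S(\mathcal L,\mathbf v)<\infty$, and let $(\mathbf x',\mathbf v')$ be the mirror image of the trajectory in $\mathcal L$. There is $c>0$ such that the following holds for every estimator, even one that knows the propagation parameters. Its largest MSE over the two trajectories is at least $c\|\mathbf x-\mathbf x'\|^2$ for the location and at least $c\|\mathbf v-\mathbf v'\|^2$ for the velocity.*

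*Consequently, all trajectories (4) with $\mathbf v\neq\mathbf 0$ can be recovered exactly if and only if (6) diverges for every $\mathcal L$ and every $\mathbf v\ne\mathbf 0$.*

*Proof.* See Appendix A. ∎

For a finite deployment, every series in (6) converges. Theorem 1 thus extends the error floor of [1] to biased estimators, in the minimax sense. It also shows that knowing the propagation parameters does not enlarge the class of deployments that permit exact recovery.

A simple sufficient condition follows. Take two closed cones at the origin such that no line through the origin meets both away from the origin. Suppose that $\sum_q(1+\|\mathbf o_q\|)^{-1}$ diverges within each cone. Any line is at distance at least $c\|\mathbf o_q\|$ from all but finitely many BSs of one cone. Since $D_q\le1+\|\mathbf o_q\|$, the series (6) diverges.

A PPP meets this condition almost surely, but far sparser deployments also do. For example, place BSs on two nonparallel half-lines, at distances $j\ln j$ from the origin for $j\ge2$. Exact recovery is then possible with only $O(r/\ln r)$ BSs within radius $r$. With distances $j\ln^2j$ it is impossible, because the first series in (6) converges whenever $\mathbf v$ points along neither half-line.

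### C. BSs Deployed as a Poisson Process

Let $\Psi=\mathcal X\times\mathcal V$, where $\mathcal X$ and $\mathcal V$ are closed discs of positive radius and $\mathbf 0\notin\mathcal V$. Define the minimax errors

$$
M_{T,x}=\inf_{\hat{\mathbf x}}\sup_{\boldsymbol\psi\in\Psi}\mathbb E\|\hat{\mathbf x}-\mathbf x\|^2,\qquad
M_{T,v}=\inf_{\hat{\mathbf v}}\sup_{\boldsymbol\psi\in\Psi}\mathbb E\|\hat{\mathbf v}-\mathbf v\|^2.
$$

The infima in this subsection cover all estimators based on slots $1,\dots,T$, including those that know the propagation parameters.

The limiting constants come from a random polytope with no free parameters. Let $\Pi$ be a PPP on $[0,1]\times\mathbb S^1\times(0,\infty)$ with intensity $2\,ds\,d\mathbf n\,dz$, where $d\mathbf n$ is arc length. Set

$$
\mathcal Z=\{(\mathbf u_x,\mathbf u_v)\in\mathbb R^4:\ \langle\mathbf n,\mathbf u_x+s\mathbf u_v\rangle\le z\ \text{ for all }(s,\mathbf n,z)\in\Pi\}. \tag{7}
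$$

Denote its centroid by $(\mathbf g_x,\mathbf g_v)$, and let $C_x=\mathbb E\|\mathbf g_x\|^2$ and $C_v=\mathbb E\|\mathbf g_v\|^2$.

**Theorem 2.** *The constants $C_x$ and $C_v$ are positive and finite. In the disc model, as $T\to\infty$,*

$$
T^2M_{T,x}\to\frac{C_x}{\kappa^2R^2},\qquad T^4M_{T,v}\to\frac{C_v}{\kappa^2R^2}. \tag{8}
$$

*The blind estimator of Section IV-A attains both limits.*

*Proof.* See Appendix B. ∎

Theorem 2 does not contradict the Cramér–Rao inequality. The information matrix behind (5) is computed with the sets $\mathcal Q_t$ held fixed. In the disc model, these sets are observed and depend on the trajectory, so the full likelihood is discontinuous and the inequality does not apply. A location error $\varepsilon$ changes about $\kappa RT\varepsilon$ reports, which explains the scale $1/(\kappa RT)$. The limits (8) also show that the power values contribute nothing to first order, at any fixed noise level.

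The next result allows random motion and shows how much of this gain depends on a sharp coverage edge. It truncates the loss at the coverage radius.

**Theorem 3.** *Consider (2) and (3) with $a\ne1$, and let $\nu=\min\{1+a,2\}$. Uniformly over $\gamma\in[0,1]$ and $1\le t\le T$,*

$$
\inf_{\hat{\mathbf x}_t}\mathbb E\min\{\|\hat{\mathbf x}_t-\mathbf x_t\|^2,R^2\}\ \asymp\ T^{-2/\nu}+(1-\gamma)^{2/(3\nu+2)}. \tag{9}
$$

*Here $\asymp$ denotes upper and lower bounds with constants independent of $\gamma$, $t$, and $T$. A blind convex program attains the upper bound.*

*Proof.* See Appendix C. ∎

For $a=0$, the optimal order is $T^{-2}+(1-\gamma)^{2/5}$, even if a fixed fraction of the reports is lost at random. For $\gamma=1$, the improvement over $T^{-1}$ persists for every $a<1$. For $a>1$, the order is $T^{-1}+(1-\gamma)^{1/4}$, so at $\gamma=1$ the location rate in (5) is optimal and blindly achievable. In all these cases, the error vanishes as $T\to\infty$ for fixed $\gamma$ if and only if $\gamma=1$.

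## IV. Algorithm Design

The estimators below use only the identities of the reporting BSs. Under (2), their guarantees are therefore unaffected by beam patterns or correlated shadowing in the power values.

### A. Centroid of the Consistent Trajectories

In the disc model, define

$$
\mathcal C_T=\big\{(\mathbf x',\mathbf v')\in\mathbb R^4:\ \{q:\|\mathbf x'+t\mathbf v'-\mathbf o_q\|\le R\}=\mathcal Q_t,\ 1\le t\le T\big\}. \tag{10}
$$

The estimator is the centroid of $\mathcal C_T$, projected onto $\Psi$. If $\mathcal C_T$ is unbounded or has zero volume, it returns a fixed point of $\Psi$.

### B. Minimum-Radius Fit

For a window $\mathcal W$ of $N\ge2$ consecutive slots, solve

$$
\underset{\mathbf x',\mathbf v'}{\text{minimize}}\quad\max_{t\in\mathcal W,\ q\in\mathcal Q_t}\|\mathbf x'+t\mathbf v'-\mathbf o_q\|. \tag{11}
$$

This is a second-order cone program, and it requires neither $R$ nor $\kappa$.

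In the following two propositions, the trajectory is deterministic. On $\mathcal W$, it stays within distance $\Delta$ of a reference path $\bar{\mathbf x}_t=\bar{\mathbf x}+t\mathbf v$.

**Proposition 1 (Minimum-Radius Fit).** *Let $\eta>0$ and $\Delta+\eta\le R/16$. With probability at least*

$$
1-8\exp\!\Big(-\tfrac1{32}\,\kappa Rp_0(\eta/R)^aN\min\{\eta,\|\mathbf v\|\}\Big), \tag{12}
$$

*every $(\mathbf x',\mathbf v')$ whose objective in (11) is at most $R+\Delta$ satisfies*

$$
\max_{t\in\mathcal W}\|\mathbf x'+t\mathbf v'-\bar{\mathbf x}_t\|\le8(\Delta+\eta).
$$

*In particular, every solution of (11) is then within $9\Delta+8\eta$ of the trajectory throughout $\mathcal W$.*

*Proof.* See Appendix D. ∎

Proposition 1 also gives a guarantee for individual networks. Fix a trajectory (4) with $\mathbf v\ne\mathbf 0$ in the disc model, and take $N=T$ and $\eta=64\ln T/(\kappa RT)$. By the Borel–Cantelli lemma, the largest location error is $O(\ln T/T)$ for almost every deployment.

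### C. Least-Squares Fit

When $a>1$, reports from near the coverage edge are rare, and we instead solve

$$
\underset{\mathbf x',\mathbf v'}{\text{minimize}}\quad\sum_{t\in\mathcal W}\sum_{q\in\mathcal Q_t}\|\mathbf x'+t\mathbf v'-\mathbf o_q\|^2. \tag{13}
$$

**Proposition 2 (Least-Squares Fit).** *If $\mathbf v\ne\mathbf 0$, the path fitted by (13) satisfies, for every $t\in\mathcal W$,*

$$
\mathbb E\min\{\|\hat{\mathbf x}_t-\mathbf x_t\|^2,R^2\}\le C\Big(\Delta^2+\frac{1+1/\|\mathbf v\|}{N}\Big),
$$

*where $C$ depends only on $\kappa$, $R$, $p_0$, and $a$.*

*Proof.* See Appendix E. ∎

To attain (9), take any window in $\{1,\dots,T\}$ that contains $t$ and has length

$$
N=\min\big\{T,\ \lceil(1-\gamma)^{-\nu/(3\nu+2)}\rceil\big\}, \tag{14}
$$

with $N=T$ if $\gamma=1$. Use (11) for $a<1$ and (13) for $a>1$.

## V. Conclusion

Under full coverage, a single series criterion decides whether rectilinear trajectories can be recovered exactly without knowing the propagation parameters. In the Poisson disc model, the optimal MSEs decay as $T^{-2}$ and $T^{-4}$, and a blind estimator attains the minimax constants. This gain relies on a sufficiently sharp coverage edge at a common radius, and Theorem 3 quantifies its loss under softer edges and random motion. The borderline exponent $a=1$ and closed forms for $C_x$ and $C_v$ are left open.

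## Appendix A: Proof of Theorem 1

### 1) Achievability

We need the following version of the consistent-direction principle of [11].

**Lemma 4.** *Let $Y_i$ be independent, with means $\langle\mathbf f_i,\boldsymbol\theta\rangle$ and variances at most $C/w_i$, where $\mathbf f_i\in\mathbb R^k$ and $w_i>0$ are known. Define*

$$
\mathcal K=\Big\{\mathbf b:\sum_iw_i\langle\mathbf f_i,\mathbf b\rangle^2<\infty\Big\}.
$$

*If $\mathbf g\perp\mathcal K$, then $\langle\mathbf g,\boldsymbol\theta\rangle$ is the almost sure limit of linear statistics whose coefficients are Borel functions of $\mathbf g$ and $(\mathbf f_i,w_i)_i$.*

*Proof.* Put $\mathbf G_n=\sum_{i\le n}w_i\mathbf f_i\mathbf f_i^{\mathrm T}$ and $\mathbf b_n=(\mathbf I+\mathbf G_n)^{-1}\mathbf g$. Then

$$
\delta_n:=\langle\mathbf g,\mathbf b_n\rangle=\|\mathbf b_n\|^2+\mathbf b_n^{\mathrm T}\mathbf G_n\mathbf b_n\le\|\mathbf g\|^2.
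$$

Since $\mathbf G_n$ is nondecreasing, every limit point $\mathbf b$ of the bounded sequence $\mathbf b_n$ satisfies $\mathbf b^{\mathrm T}\mathbf G_m\mathbf b\le\|\mathbf g\|^2$ for all $m$. Hence $\mathbf b\in\mathcal K$, and so $\delta_n\to0$.

The statistic $\sum_{i\le n}w_i\langle\mathbf b_n,\mathbf f_i\rangle Y_i$ has mean $\langle\mathbf g-\mathbf b_n,\boldsymbol\theta\rangle$ and variance at most $C\delta_n$. Its MSE is thus at most $(\|\boldsymbol\theta\|^2+C)\delta_n$. For each $j$, take the first $n$ with $\delta_n\le2^{-j}$. These MSEs are summable, which gives almost sure convergence. ∎

We also use the following bound for a sum over $n\ge2$ consecutive integers:

$$
\sum_t(At+B)^2\ge A^2n(n^2-1)/12\ge A^2n^3/16. \tag{15}
$$

*Step 1: Calibration.* Fix $q$, and let $\beta'_q=\beta_q+\alpha_q\ln\|\mathbf v\|$. Then

$$
y_{t,q}=\beta'_q+\alpha_q\ln t+O(1/t)+\sigma_q\xi_{t,q}.
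$$

Let $m_j$ and $l_j$ be the averages of $y_{t,q}$ and $\ln t$ over $2^j<t\le2^{j+1}$. Almost surely $m_j-\alpha_ql_j\to\beta'_q$, while $l_{j+1}-l_j\to\ln2$. We therefore recover $\alpha_q=\lim_j(m_{j+1}-m_j)/\ln2$, then $\beta'_q$, and then $\sigma_q^2$ as the limiting mean squared residual. This holds almost surely for all $q$ at once.

We can now form

$$
X_{t,q}=\exp\!\Big(\frac{2(y_{t,q}-\beta'_q)}{\alpha_q}-\frac{2\sigma_q^2}{\alpha_q^2}\Big).
$$

These variables are independent and log-normal, with

$$
\mathbb EX_{t,q}=\frac{d_{t,q}^2}{\|\mathbf v\|^2},\qquad
\operatorname{Var}X_{t,q}=\frac{d_{t,q}^4}{\|\mathbf v\|^4}\big(e^{4\sigma_q^2/\alpha_q^2}-1\big)\le Cd_{t,q}^4.
$$

*Step 2: Velocity.* The mean of $X_{t,q}-t^2$ is linear in

$$
\mathbf f_{t,q}=(t\mathbf o_q,\ t,\ \|\mathbf o_q\|^2,\ \mathbf o_q,\ 1),
$$

and the coefficient of the first block is $-2\mathbf v/\|\mathbf v\|^2$. Apply Lemma 4 with $w_{t,q}=(t+\|\mathbf o_q\|)^{-4}$.

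Let $\mathbf b=(\mathbf b_1,b_2,\dots)\in\mathcal K$. Using (15) on the slots $1\le t\le\lceil\|\mathbf o_q\|\rceil+2$ gives

$$
\sum_q\frac{(\langle\mathbf b_1,\mathbf o_q\rangle+b_2)^2}{1+\|\mathbf o_q\|}<\infty.
$$

Hence $\mathbf b_1$ is either zero or normal to a line for which the second series in (6) converges.

Let $\mathcal E$ be the space of vectors parallel to all such lines, with $\mathcal E=\mathbb R^2$ if there are none. This space depends only on the deployment, and $(\mathbf g,\mathbf 0)\perp\mathcal K$ for every $\mathbf g\in\mathcal E$. Lemma 4 therefore recovers the projection of $\mathbf v/\|\mathbf v\|^2$ onto $\mathcal E$. By hypothesis, all these lines are parallel to $\mathbf v$. Thus $\mathbf v\in\mathcal E$, and $\mathbf v$ is recovered.

*Step 3: Location.* The variable $\|\mathbf v\|^2X_{t,q}-\|t\mathbf v-\mathbf o_q\|^2$ has mean

$$
\langle t\mathbf v-\mathbf o_q,2\mathbf x\rangle+\|\mathbf x\|^2+r_0^2.
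$$

Apply Lemma 4 with $\mathbf f_{t,q}=(t\mathbf v-\mathbf o_q,1)$ and $w_{t,q}=(1+\|t\mathbf v-\mathbf o_q\|)^{-4}$.

Let $s_q\ge0$ minimize $\|s\mathbf v-\mathbf o_q\|$ over $s\ge0$. On the first $\lceil D_q\rceil+1$ slots after $s_q$, we have $w_{t,q}\ge cD_q^{-4}$. For $(\mathbf b_1,b_2)\in\mathcal K$, inequality (15) then gives

$$
\sum_q\langle\mathbf b_1,\mathbf v\rangle^2/D_q<\infty.
$$

The line $\mathbb R\mathbf v$ is within distance $D_q$ of $\mathbf o_q$, so $\sum_qD_q^{-1}\ge S(\mathbb R\mathbf v,\mathbf v)=\infty$. Hence $\mathbf b_1\perp\mathbf v$. The same slots now give

$$
\sum_q(\langle\mathbf b_1,\mathbf o_q\rangle-b_2)^2/D_q^3<\infty.
$$

If $\mathbf b_1\ne\mathbf 0$, this contradicts the hypothesis for a line parallel to $\mathbf v$. Therefore $\mathbf b_1=\mathbf 0$, and Lemma 4 recovers $\mathbf x$.

All three steps are Borel operations if undefined quantities are set to zero. This proves (i).

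### 2) Converse

Write $A=\int\sqrt{dP\,dP'}$ for the Hellinger affinity of two laws. It is multiplicative over countably many independent observations [12], and $\int\min(dP,dP')\ge A^2/2$ [13, Lemma 2.3]. Thus, if the values $\boldsymbol\theta$ and $\boldsymbol\theta'$ of a parameter under the two laws are $\varepsilon$ apart, every estimator satisfies

$$
P(\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|\ge\varepsilon/2)+P'(\|\hat{\boldsymbol\theta}-\boldsymbol\theta'\|\ge\varepsilon/2)\ge A^2/2. \tag{16}
$$

For the trajectory and its mirror image, $A=e^{-J/8}$, where

$$
J=\sum_{t,q}\frac{\alpha_q^2}{\sigma_q^2}(\ln d'_{t,q}-\ln d_{t,q})^2.
$$

It suffices to show that $J<\infty$. Let $\lambda(\cdot)$ be the signed distance to $\mathcal L$. Since $d_{t,q}'^2-d_{t,q}^2=4\lambda(\mathbf x_t)\lambda(\mathbf o_q)$,

$$
J\le C\sum_q\lambda(\mathbf o_q)^2\sum_t\frac{\lambda(\mathbf x_t)^2}{\min\{d_{t,q},d'_{t,q}\}^4}. \tag{17}
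$$

If $\mathcal L$ is parallel to $\mathbf v$, then $\lambda(\mathbf x_t)$ is constant and $\mathbf v'=\mathbf v$. Both distances are at least $c(1+\|t\mathbf v-\mathbf o_q\|)$, and hence at least $c(D_q+|t-s_q|)$. The inner sum in (17) is therefore at most $CD_q^{-3}$.

Otherwise, $ct-C\le|\lambda(\mathbf x_t)|\le Ct$, and the convergence of (6) gives $|\lambda(\mathbf o_q)|\le C\sqrt{1+\|\mathbf o_q\|}$. From $d_{t,q}\ge|\lambda(\mathbf x_t)|-|\lambda(\mathbf o_q)|$ and $\|\mathbf o_q\|\le d_{t,q}+Ct$, we obtain

$$
t+\|\mathbf o_q\|\le Cd_{t,q}+C\sqrt{1+\|\mathbf o_q\|}\le Cd_{t,q}+\tfrac12\|\mathbf o_q\|+C.
$$

Since $d_{t,q}\ge r_0$, it follows that $d_{t,q}\ge c(t+\|\mathbf o_q\|)$. The same argument applies to $d'_{t,q}$. The inner sum in (17) is therefore at most $C/(1+\|\mathbf o_q\|)$.

In both cases $J\le CS(\mathcal L,\mathbf v)<\infty$, and (16) proves (ii). For the last assertion of the theorem, choose $\mathbf x\notin\mathcal L$, so that $\mathbf x'\ne\mathbf x$. ∎

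## Appendix B: Proof of Theorem 2

Almost surely, $\mathcal Z$ contains a neighborhood of the origin, because only finitely many points of $\Pi$ have $z\le1$. It is also bounded. Indeed, a recession direction would satisfy $\langle\mathbf n,\mathbf u_x+s\mathbf u_v\rangle\le0$ on a dense set of $(s,\mathbf n)$, and must therefore be zero. Its centroid is thus well defined.

For the true parameter $(\mathbf x,\mathbf v)$, use the coordinates

$$
\mathbf u=\kappa R\big(T(\mathbf x'-\mathbf x),\ T^2(\mathbf v'-\mathbf v)\big).
$$

Let $\mathcal Z_T$ be the image of $\mathcal C_T$. It has positive volume almost surely, since no BS lies exactly on a coverage circle. Let $\mathcal B_M$ be the ball of radius $M$ at the origin of $\mathbb R^4$.

Apply Proposition 1 with $N=T\ge2$, $\Delta=0$, and $\eta\le\min\{R/16,\min_{\mathcal V}\|\mathbf v\|\}$. On its event, every member of $\mathcal C_T$ satisfies $\|\mathbf v'-\mathbf v\|\le32\eta/T$ and $\|\mathbf x'-\mathbf x\|\le24\eta$. Hence, uniformly over $\Psi$,

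$$
\mathbb P(\mathcal Z_T\not\subset\mathcal B_M)\le8e^{-cM},\qquad0<M\le cT. \tag{18}
$$

**Lemma 5.** *Along any sequence of true parameters in $\Psi$, the centroid of $\mathcal Z_T$ converges in distribution to $(\mathbf g_x,\mathbf g_v)$.*

*Proof.* Fix $M$, and put $w=2M/(\kappa RT)$. A point $\mathbf u\in\mathcal B_M$ displaces $\mathbf x_t$ by $(\mathbf u_x+(t/T)\mathbf u_v)/(\kappa RT)$, which has length less than $w$. It can therefore change the status in slot $t$ only for BSs in the annulus

$$
\mathcal A_t=\{\mathbf o:\ \big|\|\mathbf o-\mathbf x_t\|-R\big|\le w\}.
$$

We first bound the overlaps. Distinct centers are at least $\min_{\mathcal V}\|\mathbf v\|$ apart, and only $O(T)$ pairs of annuli intersect. In polar coordinates $(r,\phi)$ about one center, the squared distance to another center at distance $D$ is $r^2+D^2-2rD\cos\phi$. For each $r\in[R-w,R+w]$, membership in the second annulus confines $\cos\phi$ to an interval of length $O(w)$, and hence $\phi$ to a set of measure $O(\sqrt w)$. Each overlap thus has area $O(w^{3/2})$. The sum of these areas is $O(T^{-1/2})$, so with probability tending to one no BS lies in an overlap.

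Map each BS $\mathbf o$ that lies in exactly one annulus $\mathcal A_t$ to

$$
s=\frac tT,\qquad \mathbf n=\pm\frac{\mathbf x_t-\mathbf o}{\|\mathbf x_t-\mathbf o\|},\qquad z=\kappa RT\,\big|\|\mathbf x_t-\mathbf o\|-R\big|,
$$

with the plus sign inside the coverage disc and the minus sign outside. The images form a PPP on $[0,1]\times\mathbb S^1\times[0,2M]$. Apart from the overlaps, each side of each annulus contributes intensity $(1+O(1/T))\,T^{-1}d\mathbf n\,dz$. The intensity therefore converges weakly to $2\,ds\,d\mathbf n\,dz$. Consequently, the number of points and their locations converge in distribution to those of $\Pi$ restricted to $z\le2M$.

By Taylor expansion of the distance, such a BS keeps its status exactly when

$$
\langle\mathbf n,\mathbf u_x+s\mathbf u_v\rangle\le z+O(1/T),
$$

with a remainder that is uniform on $\mathcal B_M$ and a strict inequality for outside BSs. The normal $(\mathbf n,s\mathbf n)$ has length at least one. Dropping the remainder therefore changes the constraint only on a set of volume $O(1/T)$ in $\mathcal B_M$.

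The volume and first moment of the part of $\mathcal B_M$ cut out by finitely many half-spaces are continuous in their parameters. Hence the volume and first moment of $\mathcal Z_T\cap\mathcal B_M$ converge jointly in distribution to those of $\mathcal Z\cap\mathcal B_M$. The limiting volume is positive, so the centroids converge as well. Finally, let $M\to\infty$, using (18) and the boundedness of $\mathcal Z$. ∎

*Upper bound.* Projection onto $\mathcal X\times\mathcal V$ increases neither component of the error. Each rescaled error is thus at most the smaller of $CT^2$ and the norm of the corresponding component of the centroid of $\mathcal Z_T$. Here the norm of an undefined centroid is taken to be infinite.

By (18), this minimum has a uniformly bounded fourth moment. By Lemma 5, its second moment converges to $C_x$ or $C_v$, respectively, and these constants are finite. This holds along every sequence of true parameters, which gives the upper bounds in (8).

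*Lower bound.* Put the uniform prior on $\Psi$ and reveal the propagation parameters. The minimax errors are at least the Bayes errors of the posterior mean.

Fix a true parameter in the interior of $\Psi$, and fix $M$. For large $T$, on the event $\mathcal Z_T\subset\mathcal B_M$, the posterior density of $\mathbf u$ is proportional to $\mathbb 1_{\mathcal Z_T}(\mathbf u)e^{\Lambda_T(\mathbf u)}$, where

$$
\Lambda_T(\mathbf u)=\sum_{t\le T}\sum_{q\in\mathcal Q_t}\Big(\xi_{t,q}\,\ell_{t,q}(\mathbf u)-\tfrac12\ell_{t,q}(\mathbf u)^2\Big),\qquad
\ell_{t,q}(\mathbf u)=\frac{\alpha_q}{\sigma_q}\ln\frac{d_{t,q}(\mathbf u)}{d_{t,q}(\mathbf 0)}.
$$

Since $r_0>0$, the log-distance has bounded first and second derivatives in the user location. Thus $\ell_{t,q}(\mathbf u)=\langle\mathbf b_{t,q},\mathbf u\rangle+O(T^{-2})$ uniformly on $\mathcal B_M$, with $\|\mathbf b_{t,q}\|=O(1/T)$. The expected number of reports is $\kappa\pi R^2T$, and the noise is independent of the deployment. Therefore

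$$
\mathbb E\sup_{\mathcal B_M}|\Lambda_T|\le M\,\mathbb E\Big\|\sum_{t,q}\xi_{t,q}\mathbf b_{t,q}\Big\|+O(1/T)=O(T^{-1/2}).
$$

On the above event, the posterior mean is within $M(e^{2\sup|\Lambda_T|}-1)$ of the centroid of $\mathcal Z_T$. By (18) and Lemma 5, its rescaled error converges in distribution to $(\mathbf g_x,\mathbf g_v)$. Fatou's lemma, applied first to the error and then to the prior, gives the lower bounds in (8).

*Positivity.* Take two parameters in $\Psi$ that differ only in location, by $c/T$, or only in velocity, by $c/T^2$. For small $c$, Lemma 6 below gives $A\ge1/2$. Then (16) yields $M_{T,x}\ge cT^{-2}$ and $M_{T,v}\ge cT^{-4}$. Hence $C_x,C_v>0$. ∎

## Appendix C: Proof of Theorem 3

### 1) Lower Bound

**Lemma 6.** *Let $a\ne1$, and consider two deterministic trajectories with $h_t=\|\mathbf x_t-\mathbf x'_t\|\le R/8$. The affinity between the corresponding joint laws of the deployment, the propagation parameters, and the data satisfies*

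$$
A\ge1-C\sum_{t\le T}h_t^{\nu}.
$$

*Proof.* Consider one slot, with displacement $h$, and one BS, with reporting probabilities $p$ and $p'$. Let $r$ be its horizontal distance from the first trajectory. The log-distance is Lipschitz, so the affinity $A_{t,q}$ of this link satisfies

$$
1-A_{t,q}\le H+Ch^2\mathbb 1\{r\le R\},\qquad
H=\tfrac12(\sqrt p-\sqrt{p'})^2+\tfrac12(\sqrt{1-p}-\sqrt{1-p'})^2.
$$

We integrate $H$ over the BS location. It vanishes for $r>R+2h$. The region $|r-R|\le2h$ has area $O(h)$, and there $H\le\max\{p,p'\}\le Ch^a$.

On $(0,R)$, both $\sqrt{p(r)}$ and $\sqrt{1-p(r)}$ have derivatives bounded in magnitude by $C(R-r)^{a/2-1}$. For the second function with $a>0$, this follows from $1-p(r)\ge cr^2$ and $|dp/dr|\le Cr(R-r)^{a-1}$. The region $r<R-2h$ therefore contributes at most

$$
Ch^2\int_{2h}^Rz^{a-2}\,dz\le Ch^\nu.
$$

Given the deployment and the parameters, the affinity is $\prod_{t,q}A_{t,q}\ge1-\sum_{t,q}(1-A_{t,q})$. Averaging over the PPP proves the lemma. ∎

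We use a shift argument of Ziv–Zakai type [14]. Shift $\mathbf x_j$ by $h_j\ge0$ along the first axis for $0\le j\le T$, with $h_t=\max_jh_j=\varepsilon\le R/8$. Write $\nabla h_j=h_j-h_{j-1}$. This translates the standard Gaussian vector that generates (3) by a vector of squared norm

$$
K=\frac{h_0^2}{\sigma_0^2}+\frac{(\nabla h_1)^2}{\sigma_v^2}+\sum_{j=2}^T\frac{(\nabla h_j-\gamma\nabla h_{j-1})^2}{\sigma_v^2(1-\gamma^2)}.
$$

For a constant shift only the first term occurs, and this remains valid at $\gamma=1$.

Suppose that $\sum_jh_j^\nu$ is small enough for Lemma 6 to give $A\ge1/2$. By (16), the risks at any trajectory and at its shift sum to at least $\varepsilon^2/32$. Integrate this inequality against the minimum of the Gaussian density and its translate. That minimum has mass at least $e^{-K/4}/2$, and the integrated sum is at most twice the Bayes risk. Hence the Bayes risk is at least

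$$
\varepsilon^2e^{-K/4}/128. \tag{19}
$$

First take $h_j=\varepsilon=c_0T^{-1/\nu}$, with $c_0$ a small constant. Then (19) gives the lower bound $cT^{-2/\nu}$.

Next, for $\gamma<1$, set

$$
n=(1-\gamma)^{-\nu/(3\nu+2)}\ge1,\qquad\varepsilon=c_0n^{-1/\nu},\qquad h_j=\varepsilon\,\varphi\big((j-t)/n\big).
$$

Here $\varphi$ is a fixed smooth function supported on $[-1,1]$, with $0\le\varphi\le\varphi(0)=1$. Then $\sum_jh_j^\nu\le3c_0^\nu$. Moreover,

$$
|\nabla h_j-\gamma\nabla h_{j-1}|\le C\varepsilon\big(n^{-2}+(1-\gamma)n^{-1}\big),
$$

and only $O(n)$ of these terms are nonzero. Since $\varepsilon^2=c_0^2(1-\gamma)n^3$,

$$
K\le C\varepsilon^2\Big(1+\frac1{(1-\gamma)n^3}\Big)\le C.
$$

Thus (19) gives the lower bound $c(1-\gamma)^{2/(3\nu+2)}$. The larger of the two bounds has the order in (9).

### 2) Upper Bound

Use the window (14). If $N=1$, the right side of (9) is at least one, and the claim follows from the truncation. Otherwise, let $i$ be the first slot of the window. Take the reference path through $\mathbf x_i$ with velocity $\mathbf v=\mathbf v_i\sim\mathcal N(\bar{\mathbf v},\sigma_v^2\mathbf I)$, and let $\Delta$ be the largest deviation from it on $\mathcal W$.

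We have $\Delta\le\sum_{j\in\mathcal W}\|\mathbf v_j-\mathbf v_i\|$ and $\mathbb E\|\mathbf v_j-\mathbf v_i\|^2=4\sigma_v^2(1-\gamma^{j-i})$. Hence

$$
\mathbb E\Delta^2\le4\sigma_v^2(1-\gamma)N^3\le C(1-\gamma)^{2/(3\nu+2)}.
$$

By (14), it now suffices to bound the risk by $C(\mathbb E\Delta^2+N^{-2/\nu})$.

For $a>1$, condition on the trajectory and apply Proposition 2. The bound follows because $\mathbb E\|\mathbf v\|^{-1}<\infty$ for a planar Gaussian vector.

For $a<1$, the loss is at most $C\Delta^2$ when $\Delta>R/32$. Otherwise, integrate the tail bound of Proposition 1 over $0<\eta\le R/32$. In both cases, the conditional risk is at most

$$
C\Delta^2+C\int_0^{R/32}\eta\Big(e^{-cN\eta^{1+a}}+e^{-cN\eta^a\|\mathbf v\|}\Big)d\eta.
$$

The first exponential contributes $O(N^{-2/\nu})$. Since $\mathbf v$ has a bounded planar density, $\mathbb Ee^{-z\|\mathbf v\|}\le C/z^2$ for $z>0$. The second exponential therefore contributes, in expectation, at most

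$$
CN^{-2}\int_0^{R/32}\eta^{1-2a}\,d\eta\le CN^{-2}\le CN^{-2/\nu}.\qquad∎
$$

## Appendix D: Proof of Proposition 1

Align the first axis with $\mathbf v$, and put $\rho=R-\Delta-\eta\ge15R/16$. Consider the set

$$
\mathcal S=\Big\{\mathbf z:\ R/2\le z_2\le3R/4,\quad0\le\sqrt{\rho^2-z_2^2}-z_1\le\eta\Big\}
$$

and its three images under sign changes of the coordinates. Since $\sqrt{\rho^2-z_2^2}\ge9R/16$ and $\eta\le R/16$, every point of these four sets satisfies

$$
|z_1|,|z_2|\ge R/2,\qquad R-\Delta-2\eta\le\|\mathbf z\|\le\rho. \tag{20}
$$

Choose one of the four sets, say $\mathcal S'$, and let $\mathcal I$ be either the first or the last $\lceil N/8\rceil$ slots of $\mathcal W$. Each nonempty horizontal section of $\bigcup_{t\in\mathcal I}(\bar{\mathbf x}_t+\mathcal S')$ consists of $|\mathcal I|$ intervals of length $\eta$, spaced $\|\mathbf v\|$ apart. The union therefore has area at least $RN\min\{\eta,\|\mathbf v\|\}/32$.

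A BS in $\bar{\mathbf x}_t+\mathcal S'$ is within $R-\eta$ of $\mathbf x_t$. It thus reports in slot $t$ with probability at least $p(R-\eta)\ge p_0(\eta/R)^a$. By Poisson thinning and a union bound, the following holds with probability at least (12): for each of the eight choices of $(\mathcal S',\mathcal I)$, there are $t\in\mathcal I$ and $q\in\mathcal Q_t$ with $\mathbf o_q-\bar{\mathbf x}_t\in\mathcal S'$.

On this event, take any $(\mathbf x',\mathbf v')$ with objective at most $R+\Delta$. Set $\mathbf e_t=\mathbf x'+t\mathbf v'-\bar{\mathbf x}_t$ and $E=\max_{\mathcal W}\|\mathbf e_t\|$. Since $\mathbf e_t$ is affine, the maximum occurs at an endpoint $t_0$, and the slope has norm at most $2E/(N-1)$. On the block $\mathcal I$ containing $t_0$, we thus have $\|\mathbf e_t-\mathbf e_{t_0}\|\le E/4$.

Choose $\mathcal S'$ with coordinate signs opposite to those of $\mathbf e_{t_0}$, and take the corresponding report $(t,q)$. Put $\mathbf z=\mathbf o_q-\bar{\mathbf x}_t$ and $\mathbf n=-\mathbf z/\|\mathbf z\|$. By (20), $\langle\mathbf n,\mathbf e_{t_0}\rangle\ge E/2$. Therefore

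$$
R+\Delta\ge\|\mathbf e_t-\mathbf z\|\ge\langle\mathbf n,\mathbf e_t\rangle+\|\mathbf z\|\ge E/4+R-\Delta-2\eta,
$$

which gives $E\le8(\Delta+\eta)$. The reference path has objective at most $R+\Delta$, so the bound applies to every minimizer of (11). ∎

## Appendix E: Proof of Proposition 2

By the truncation, we may assume $\Delta\le R$. Let $\mathbf f_t=(1,s_t)^{\mathrm T}$, where $s_t$ increases linearly from $0$ to $1$ across $\mathcal W$. Define

$$
\mathbf G=\frac1N\sum_{t\in\mathcal W}|\mathcal Q_t|\,\mathbf f_t\mathbf f_t^{\mathrm T},\qquad
\mathbf H=\frac1N\sum_{t\in\mathcal W}\sum_{q\in\mathcal Q_t}\mathbf f_t(\mathbf o_q-\mathbf x_t)^{\mathrm T}.
$$

In each slot, the offsets $\mathbf o_q-\mathbf x_t$ of the reporting BSs form a PPP with the same radially symmetric intensity. Hence $\mathbb E\mathbf H=\mathbf 0$. Also, the eigenvalues of $\mathbb E\mathbf G$ lie in an interval $[2c_1,C]$, with $c_1>0$ independent of $N\ge2$.

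The terms from slots $t$ and $t'$ are independent unless $\|\mathbf x_t-\mathbf x_{t'}\|\le2R$, which forces $|t-t'|\le4R/\|\mathbf v\|$. Each term has a bounded second moment, so

$$
\mathbb E\|\mathbf G-\mathbb E\mathbf G\|^2+\mathbb E\|\mathbf H\|^2\le C\,\frac{1+1/\|\mathbf v\|}{N}. \tag{21}
$$

On the event $\|\mathbf G-\mathbb E\mathbf G\|\le c_1$, the normal equations give

$$
\hat{\mathbf x}_t-\bar{\mathbf x}_t=(\mathbf H+\mathbf H')^{\mathrm T}\mathbf G^{-1}\mathbf f_t,\qquad
\mathbf H'=\frac1N\sum_{j\in\mathcal W}|\mathcal Q_j|\,\mathbf f_j(\mathbf x_j-\bar{\mathbf x}_j)^{\mathrm T}.
$$

Here $\|\mathbf G^{-1}\|\le1/c_1$ and $\|\mathbf H'\|\le\sqrt2\,\Delta\,G_{11}\le C\Delta$. Thus $\|\hat{\mathbf x}_t-\mathbf x_t\|\le C(\Delta+\|\mathbf H\|)$. Outside this event, the loss is at most $R^2$. Chebyshev's inequality and (21) complete the proof. ∎
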